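# Rank-Weighted Nearest Neighbour Shifts: the Optimal Overload Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Leskelä studied randomly located queues in which a customer shifts, with probability $p$, to a uniformly chosen server among the $k$ nearest ones. They showed that no server is overloaded when $\lambda/\mu\le 1/(1-p+\alpha_dp)$, where $\alpha_d$ is the strict kissing number. We ask how far $\alpha_d$ can be lowered if the $j$-th nearest server is chosen with an arbitrary probability $w_j$, for $j$ up to a fixed range $K$. In the plane, where $\alpha_2=5$, the best constant is exactly $4$. It is attained by linearly decreasing weights of any range $K\ge56$. In every dimension $d\ge2$ some weights improve on $\alpha_d$, but none go below $\max\{2d,\alpha_d/(8d)\}$.

## 1 Introduction

When customers are redirected between service stations according to proximity, the geometry of the stations decides who receives the extra work. A station that is high on the neighbour lists of many others can be overloaded while the system has ample spare capacity. This paper determines how much of this effect can be removed by changing the probabilities with which customers pick from their lists.

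As an example, consider a network of charging stations with an application that lists alternative stations in order of distance. The operator controls how often the first, second or tenth alternative is recommended. The operator would like to admit as much traffic as possible without overloading any station.

The underlying geometric question is how much total weight one point can receive from the others. Stone [9] bounded this quantity for nonincreasing weights, including the triangular weights used below, by covering space with cones. The bound by $\alpha_d$ follows from the in-degree bound $\alpha_dk$ for $k$-nearest neighbour graphs (see [1], and [3] for $k=1$). Neither bound depends on the shape of the weights. Weights have been optimized for statistical accuracy [8], and proximity-based policies that observe queue lengths are studied in [6]. Those works address different criteria.

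Our starting point is the paper of Kumar and Leskelä [10]. They consider $N$ uniformly placed servers with arrival rate $\lambda$ and service rate $\mu$, where a shifting customer picks uniformly among the $k$ nearest servers. Their Theorem 2.1 rules out overload when $\lambda/\mu\le1/(1-p+\alpha_dp)$, and gives limit theorems for the overloaded fraction at higher loads up to one. This threshold is the same for every $k$, which might suggest that $\alpha_d$ is unavoidable.

We show that it can be avoided in every dimension $d\ge2$, and we bound the possible gain. The in-degree bound $\alpha_dk$ is sharp for each $k$ separately, but it cannot be sharp for all $k$ in a long range at once. In the plane we solve the resulting optimization problem exactly, by proving a Turán-type inequality for nearest neighbour ranks. In general dimension we construct layered point sets which limit the gain to a factor of order $d$. To our knowledge, no weights with a constant below $\alpha_d$ were known before.

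Section 2 contains the model and the results, and Section 3 collects facts about ranks. The proofs for general dimension are in Section 4 and those for the plane are in Section 5. Section 6 lists open questions.

## 2 System model and main results

### 2.1 Model description

The locations of $N$ servers are independent and uniform in $[0,1]^d$. Each server has service rate $\mu$ and receives a stationary stream of exogenous arrivals of rate $\lambda$. A *weight vector of range $K$* is a probability vector $w=(w_1,\dots,w_K)$, extended by $w_j=0$ for $j>K$. It need not be monotone. Throughout, $w$ does not depend on $N$, and $N>K$.

**Definition 2.1.** Let $p\in(0,1]$. In the *$(w,p)$ nearest neighbour shift (NNS) strategy*, a customer arriving at a server stays there with probability $1-p$, and joins the $j$-th nearest other server with probability $pw_j$.

The $(k,p)$-NNS strategy of [10] is the case $w_1=\dots=w_k=1/k$. We will also use the *triangular weights* $v^K$, given by
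$$
v^K_j=\frac{2(K+1-j)}{K(K+1)},\qquad 1\le j\le K .
$$
As in [10], $\lambda_{\rm eff}(i)$ denotes the rate at which customers join server $i$, and $\mathcal O_N$ is the fraction of servers with $\lambda_{\rm eff}(i)>\mu$. To describe the load of one server, we move it to the origin.

**Definition 2.2.** A *configuration* is a finite set $X\subset\mathbb R^d\setminus\{0\}$ with $\|x-y\|\ne\|x\|$ for all $x,y\in X$. A point $y\in X$ *blocks* $x\in X$ if $\|x-y\|<\|x\|$. The *rank* $r_X(x)$ is the number of points that block $x$, including $x$ itself. We set
$$
L_w(X)=\sum_{x\in X}w_{r_X(x)},\qquad H_d(w)=\sup_X L_w(X),\qquad \gamma_d=\inf_w H_d(w),
$$
where the infimum is over weight vectors of all finite ranges.

The origin is thus the $r_X(x)$-th nearest neighbour of $x$. Seen from server $i$, the other servers almost surely form a configuration $X$, and
$$
\lambda_{\rm eff}(i)=\lambda\bigl(1-p+pL_w(X)\bigr).\tag{1}
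$$

### 2.2 Main results for general dimension

The constant $H_d(w)$ is defined by a worst case, but it gives the exact threshold for randomly placed servers.

**Proposition 2.1.** *Consider the $(w,p)$-NNS strategy in $[0,1]^d$.*

*(i) If $\frac\lambda\mu\le\frac1{1-p+pH_d(w)}$, then $\mathcal O_N=0$ a.s. for all $N>K$.*

*(ii) If $\frac\lambda\mu>\frac1{1-p+pH_d(w)}$, then $\liminf_{N\to\infty}\mathcal O_N>0$ a.s.*

Let $\alpha_d$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise angles exceed $60^\circ$. Thus $\alpha_1=2$, $\alpha_2=5$ and $\alpha_3=12$. Uniform weights of any range have $H_d(w)=\alpha_d$ (see Section 3.2). So $\alpha_d/\gamma_d$ measures how much the constant of [10] can be improved. Put
$$
\Delta_d=\alpha_d\,(\sqrt3/2)^{d-1}.
$$

**Theorem 2.2.** *Every weight vector $w$ satisfies $H_d(w)\ge2d$. For $d\ge2$ it also satisfies*
$$
H_d(w)\ \ge\ \frac{\alpha_d}{2+4\ln(1+2\Delta_d)}\ \ge\ \frac{\alpha_d}{8d}.\tag{2}
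$$

In particular $\gamma_1=2$, and in high dimensions no weights change the exponential growth of the constant. The best lower bounds on kissing numbers that we know of exceed $(2/\sqrt3)^d$ only by polynomial factors [2, 4]. By (2), weights gaining a factor of larger order than $\log d$ would improve those bounds superpolynomially.

Some gain is nevertheless possible in every dimension above one.

**Theorem 2.3.** *For each $d\ge2$ we have $H_d(v^K)<\alpha_d$ for all sufficiently large $K$. Hence $\gamma_d<\alpha_d$.*

### 2.3 Main results for two dimensions

Our main theorem shows that in the plane the lower bound $2d$ is attained, with a finite range.

**Theorem 2.4.** *For every $K\ge1$,*
$$
4\ \le\ H_2(v^K)\ \le\ \max\Bigl\{4,\ \frac{85}{22}\cdot\frac{K+3}{K+1}\Bigr\}.
$$
*In particular $\gamma_2=4$, and $H_2(v^K)=4$ for all $K\ge56$.*

The upper bound is below $5$ from $K=6$ on, and below $4.24$ from $K=20$ on. Proposition 2.1 turns the theorem into a statement about queues.

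**Corollary 2.5.** *Let $d=2$.*

*(i) If $\frac1{1+4p}<\frac\lambda\mu\le\frac1{1+3p}$, then every $(k,p)$-NNS strategy has $\liminf\mathcal O_N>0$ a.s., whereas the $(v^K,p)$-NNS strategy with $K\ge56$ has $\mathcal O_N=0$ a.s. for all $N>K$.*

*(ii) If $\frac\lambda\mu>\frac1{1+3p}$, then every $(w,p)$-NNS strategy has $\liminf\mathcal O_N>0$ a.s.*

For $p=1$, reweighting therefore admits exactly 25% more traffic. The proof also answers an extremal question about planar point sets.

**Corollary 2.6.** *Let $n\ge224$. The minimum of $\sum_{x\in X}r_X(x)$ over planar configurations of $n$ points is $\sum_{j=1}^n\lceil j/4\rceil$.*

Some condition on $n$ is needed, since the regular pentagon has rank sum $5$ rather than $6$.

## 3 Nearest neighbour ranks

### 3.1 The blocking graph

Let $X$ be a configuration. Two distinct points of $X$ are *adjacent* if at least one blocks the other, and *mutual* if each blocks the other. Adjacency defines the *blocking graph* of $X$. Write $\angle(x,y)$ for the angle at the origin, and let
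$$
\rho(x,y)=\frac{\min\{\|x\|,\|y\|\}}{\max\{\|x\|,\|y\|\}} .
$$

- **Fact 1.** The point $y$ blocks $x$ if and only if $\|y\|<2\|x\|\cos\angle(x,y)$. Since ties are excluded, distinct points satisfy
$$
\text{not adjacent}\iff 2\cos\angle(x,y)<\rho(x,y),\qquad
\text{not mutual}\iff 2\cos\angle(x,y)<\frac1{\rho(x,y)}.
$$
Non-adjacent points thus make an angle above $60^\circ$, and an independent set has at most $\alpha_d$ points.

- **Fact 2.** Blocking is unchanged by small perturbations. If each point is replaced by a sufficiently tight cluster, then points in one cluster block each other, and blocking between clusters is inherited from the original points. Deleting points cannot increase a rank.

- **Fact 3.** The quantity $b(X)=\sum_{x\in X}(r_X(x)-1)$ equals the number of adjacent pairs plus the number of mutual pairs.

### 3.2 The in-degree bound

Let $n_k(X)$ be the number of points of rank at most $k$. This is the in-degree of the origin in the $k$-nearest neighbour graph. We need the standard bound [1] in the following form.

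**Lemma 3.1.** *If every independent set of $X$ has at most $a$ points, then $n_k(X)\le ak$ for all $k$.*

*Proof.* Order the points of rank at most $k$ by increasing norm. An earlier point adjacent to $x$ blocks $x$, so there are at most $k-1$ such points. Greedy colouring therefore splits the points into $k$ independent sets. ∎

It follows that $L_w$ takes finitely many values, so the supremum $H_d(w)$ is attained. For nonincreasing $w$, and $a$ as in the lemma, summation by parts gives
$$
L_w(X)=\sum_{k=1}^K(w_k-w_{k+1})\,n_k(X)\le a.\tag{3}
$$

Now take $\alpha_d$ unit vectors with pairwise angles above $60^\circ$, and replace each by a cluster of $k$ points. This gives $\alpha_dk$ points of rank $k$. Together with (3), it shows that uniform weights have $H_d(w)=\alpha_d$.

## 4 Proofs for general dimension

### 4.1 The overload threshold

*Proof of Proposition 2.1.* Part (i) follows from (1).

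For (ii), take $X$ with $L_w(X)=H_d(w)$, scaled to lie in the unit ball, and let $n=|X|+1$. Choose $\eta\in(0,1/3)$ so small that the balls of radius $\eta$ around the points of $X\cup\{0\}$ are disjoint, and moving these points within their balls preserves all ranks.

Suppose that $[-3,3]^d$ contains one server in each ball and no other server. Each of these servers is within $1+2\eta$ of the central one, and at least $2-\eta$ away from any server outside the cube. Outside servers therefore do not change the ranks, and by (1) the central server is overloaded.

Divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lfloor N^{1/d}\rfloor$. Let $Z_N$ count the cubes that contain the scaled copy of this pattern, so that $N\mathcal O_N\ge Z_N$. Each scaled ball has volume $cm^{-d}$ for a constant $c>0$. A given cube contains the pattern with probability
$$
\frac{N!}{(N-n)!}\,(cm^{-d})^n(1-m^{-d})^{N-n}\ \longrightarrow\ c^n/e .
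$$
Moving one server changes $Z_N$ by at most $2$. The bounded differences inequality then gives $\mathbb P(|Z_N-\mathbb EZ_N|\ge\varepsilon N)\le2e^{-\varepsilon^2N/2}$. By the Borel–Cantelli lemma, $Z_N/N\to c^n/e$ a.s. ∎

### 4.2 Lower bounds for all weights

The clusters of Section 3.2 exploit a single rank. To exploit many ranks at once, we stack randomly rotated copies of that construction at increasing radii.

**Lemma 4.1.** *Let $d\ge2$ and $B=1+2\Delta_d$. Suppose that positive integers $k_1,\dots,k_n$ satisfy $k_{j+1}\ge B^2k_j$. Then for every weight vector $w$,*
$$
H_d(w)\ge\frac{\alpha_d}2\sum_{j=1}^nk_jw_{k_j}.
$$

*Proof.* Let $C$ be a set of $\alpha_d$ unit vectors with pairwise angles above $60^\circ$, and let $R=B^{3/(d-1)}$. Define layers $C_j=R^jU_jC$ for $1\le j\le n$, where the $U_j$ are independent uniform rotations. We call their points *sites*. The sites almost surely form a configuration, and distinct sites in the same layer do not block each other.

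We first estimate blocking between layers. A spherical cap of angular radius $\theta\le\pi/2$ has normalized measure
$$
\frac{\int_0^\theta\sin^{d-2}\varphi\,d\varphi}{2\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi}\le\frac12\sin^{d-1}\theta .
$$
This follows from the substitution $\sin\varphi=\sin\theta\sin\psi$, for which $d\varphi/d\psi\le\sin\theta$.

By Fact 1, a site $y\in C_l$ blocks $x\in C_j$ exactly when $\cos\angle(x,y)>t/2$, where $t=R^{l-j}$. This is impossible for $t\ge2$. The weighted AM–GM inequality gives $1-t^2/4\le\frac34t^{-2/3}$. So for $l\ne j$, the number $b_l(x)$ of sites of $C_l$ that block $x\in C_j$ satisfies
$$
\mathbb E\,b_l(x)\le\frac{\alpha_d}2\Bigl(\frac34\Bigr)^{(d-1)/2}t^{-(d-1)/3}=\frac{\Delta_d}2B^{\,j-l}.
$$
For $x\in C_j$ put
$$
T(x)=\sum_{l>j}b_l(x)+\sum_{l<j}\frac{k_l}{k_j}\,b_l(x).
$$
Since $k_l/k_j\le B^{-2(j-l)}$ for $l<j$, we obtain
$$
\mathbb E\,T(x)\le\Delta_d\sum_{i\ge1}B^{-i}=\frac12 .
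$$

Now assign multiplicities to the sites, starting from the innermost layer. If $x\in C_j$ is blocked by a site in an outer layer, let $m(x)=0$. Otherwise let
$$
m(x)=\Bigl(k_j-\sum_y m(y)\Bigr)_+,
$$
where the sum is over the sites in inner layers that block $x$. Every $y\in C_l$ has $m(y)\le k_l$. Hence $m(x)\ge k_j(1-T(x))$ in both cases.

Replace each site $x$ by a tight cluster of $m(x)$ points, and call the resulting configuration $X$. By Fact 2, every point coming from layer $j$ has rank exactly $k_j$. Therefore
$$
\mathbb E\,L_w(X)=\sum_jw_{k_j}\,\mathbb E\sum_{x\in C_j}m(x)\ \ge\ \frac{\alpha_d}2\sum_jk_jw_{k_j}.\qquad∎
$$

*Proof of Theorem 2.2.* Let $e_1,\dots,e_d$ be the standard basis, and consider the *cross*
$$
X=\{\pm3^je_i:\ 1\le i\le d,\ 1\le j\le K\}.\tag{4}
$$
By Fact 1, a point of norm $3^j$ is blocked exactly by the $j$ points on its own ray with norm at most $3^j$, and there are no ties. Each rank $1,\dots,K$ thus occurs $2d$ times, and $L_w(X)=2d$.

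For (2), we select ranks at random. Let $h_0=0$, $h_k=1+\frac12+\dots+\frac1k$ and $\Lambda=1+2\ln B$. Take $V$ uniform on $[0,\Lambda)$, and select $k\in\{1,\dots,K\}$ if the interval $[h_{k-1},h_k)$ meets $V+\Lambda\mathbb Z$.

The rank $k$ is selected with probability $1/(k\Lambda)$. So for some value of $V$, the sum of $kw_k$ over the selected ranks is at least $1/\Lambda$. If $k<k'$ are both selected, then $h_{k'}-h_{k-1}>\Lambda$, and so
$$
\ln(k'/k)\ge h_{k'}-h_k>\Lambda-1=2\ln B .
$$
Lemma 4.1 now gives $H_d(w)\ge\alpha_d/(2\Lambda)$, which is the first inequality in (2).

Finally, packing balls of radius $1/2$ into a ball of radius $3/2$ shows that $\Delta_d\le\alpha_d\le3^d$. Hence $2\Lambda\le2+4(d+1)\ln3\le8d$ for $d\ge2$. ∎

### 4.3 Uniform weights are not optimal

We use two classical results.

- **Turán's theorem [11].** A graph on $aK$ vertices with no independent set of size $a+1$ has at least $a\binom K2$ edges. Equality holds only for a disjoint union of $a$ cliques of size $K$.
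- **Rankin's bound [7].** At most $2d$ unit vectors in $\mathbb R^d$ can have pairwise nonpositive inner products.

*Proof of Theorem 2.3.* Write $a=\alpha_d$. By (3), $H_d(v^K)\le a$. Suppose that equality holds for infinitely many $K$.

For such a $K$, take an extremal configuration $X$. The weights $v^K$ are strictly decreasing, so (3) forces $n_k(X)=ak$ for all $k\le K$. The set $Y$ of points of rank at most $K$ then has $aK$ points, and $b(Y)\le a\binom K2$. By Fact 3 and Turán's theorem, the blocking graph of $Y$ is a disjoint union of $a$ cliques of size $K$, and $Y$ has no mutual pair.

Fix $R>1$. As there is no mutual pair, distinct $x,y\in Y$ satisfy $\|x-y\|>\min\{\|x\|,\|y\|\}$. By a volume comparison, each shell $\{z:t/R\le\|z\|\le tR\}$ contains at most $(2R^2+1)^d$ points of $Y$.

If $K>a(2R^2+1)^d$, we can therefore choose one point from each clique in turn so that $\rho(x,y)<1/R$ for all chosen pairs. These points are pairwise non-adjacent, so $\cos\angle(x,y)<1/(2R)$.

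Letting $R\to\infty$ and using compactness, we obtain $a$ unit vectors with pairwise nonpositive inner products. Thus $a\le2d$. However, a regular pentagon in the first two coordinates, together with $\pm e_3,\dots,\pm e_d$, shows that $a\ge2d+1$. ∎

## 5 Proofs for two dimensions

If a planar configuration has no five independent points, then (3) already gives the constant $4$. Otherwise, each of five independent points is confined to a narrow sector by its two angular neighbours. We show that points in these sectors must form many mutual pairs. Such pairs count twice in $b(X)$, and for large $K$ this cost outweighs the gain from the fifth direction.

### 5.1 Points in a narrow sector

**Lemma 5.1.** *Let $a,a'$ be points of a planar configuration with $\angle(a,a')=120^\circ+60^\circ s$, where $0<s<1$. Let $y_1,\dots,y_\ell$, with $\ell\ge1$, be further points of the configuration in the convex sector spanned by $a$ and $a'$. Suppose that none of them is adjacent to $a$ or $a'$, and that no two of them are mutual. Then*
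$$
\frac{\ell-1}{\ell+1}\le\frac{6s}{4+s}.
$$

*Proof.* The claim is trivial if $\ell=1$ or $s\ge4/5$. Assume that $\ell\ge2$ and $s<4/5$, and order the points by increasing norm.

*Step 1: the norms are spread out.* Each $y_j$ makes an angle above $60^\circ$ with both $a$ and $a'$. Any two of the $y_j$ therefore make an angle below $60^\circ s$. They are not mutual, so Fact 1 gives
$$
\frac{\|y_{j+1}\|}{\|y_j\|}>2\cos\frac{\pi s}3\ \ge\ 2-\frac{\pi^2s^2}9\ \ge\ 2-\frac{3s^2}{2+s^2}=\frac{4-s^2}{2+s^2}.
$$
The last inequality uses $3/(2+s^2)>3/2.64>\pi^2/9$. Hence
$$
\rho(y_j,y_m)\le q^{|j-m|},\qquad\text{where } q=\frac{2+s^2}{4-s^2}<1.\tag{5}
$$

*Step 2: each norm is close to $\|a\|$ or $\|a'\|$.* By Fact 1 and the convexity of $\arcsin$ on $[0,1/2]$,
$$
90^\circ-\angle(y_j,a)\le\arcsin\frac{\rho(y_j,a)}2\le30^\circ\rho(y_j,a).
$$
The same holds for $a'$. The two angles add up to $120^\circ+60^\circ s$, so
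$$
\rho(y_j,a)+\rho(y_j,a')\ge2(1-s).\tag{6}
$$

*Step 3: averaging.* Let $\omega_1=\omega_\ell=1$, and let $\omega_j=1-q$ for $1<j<\ell$. Up to scaling, these are the weights used to compute the magnitude of equally spaced points on a line [5]. We claim that
$$
\sum_{j=1}^\ell\omega_j\,\rho(y_j,z)\le1+q\qquad\text{for all }z\ne0.\tag{7}
$$
Regard the left side as a function of $\ln\|z\|$. It is convex between consecutive values $\ln\|y_j\|$, increasing before the first and decreasing after the last. So it suffices to consider $\|z\|=\|y_m\|$ for some $m$.

If $m<\ell$, then by (5) the terms with $j>m$ contribute at most
$$
(1-q)\sum_{i=1}^{\ell-m-1}q^i+q^{\ell-m}=q .
$$
Likewise, if $m>1$, the terms with $j<m$ contribute at most $q$. The total is at most $1+q$ for $m\in\{1,\ell\}$, and at most $(1-q)+2q$ otherwise. This proves (7).

Multiply (6) by $\omega_j$, sum over $j$, and apply (7) with $z=a$ and $z=a'$. Since $\sum_j\omega_j=1+q+(\ell-1)(1-q)$, we get
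$$
(1-s)\bigl(1+q+(\ell-1)(1-q)\bigr)\le1+q .
$$
As $(1-q)/(1+q)=(1-s^2)/3$, this says that $\ell-1\le 3s/\bigl((1-s)(1-s^2)\bigr)$. Consequently
$$
\frac{\ell-1}{\ell+1}\le\frac{3s}{3s+2(1-s)(1-s^2)}=\frac{3s}{2+\frac s2+2s\left(s-\frac12\right)^2}\le\frac{6s}{4+s}.\qquad∎
$$

### 5.2 Configurations with five independent points

Let $\deg(x)$ be the number of points adjacent to $x$ plus the number of points mutual with $x$. By Fact 3, deleting $x$ lowers $b(X)$ by $\deg(x)$.

The planar cross (4) has $4K$ points, all of degree $K-1$. The next result shows that five independent points force a smaller leading constant. Put $\beta=85/22<4$.

**Proposition 5.2.** *If a planar configuration $X$ contains five independent points, and $\deg(x)\le D$ for all $x\in X$, then $|X|\le\beta(D+2)$.*

*Proof.* Let $\Gamma(x)$ consist of $x$ and the points adjacent to it. Let $u(x)$ be one plus the number of points mutual with $x$. With $M=D+2$, we have
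$$
|\Gamma(x)|+u(x)\le M\qquad\text{for all }x\in X.\tag{8}
$$
Among the independent sets of size five, choose $\{a_1,\dots,a_5\}$ to maximize $\sum_iu(a_i)$. Label the points counterclockwise, with indices modulo $5$, and define
$$
W_i=\Gamma(a_i)\setminus\bigcup_{j\ne i}\Gamma(a_j).
$$
Note that $a_i\in W_i$. Since $\alpha_2=5$, the sets $\Gamma(a_i)$ cover $X$. A point that is covered only once lies in some $W_i$. Thus
$$
2|X|\le\sum_{i=1}^5\bigl(|\Gamma(a_i)|+|W_i|\bigr).\tag{9}
$$

The five angular gaps between consecutive $a_i$ all exceed $60^\circ$. Each gap is therefore below $120^\circ$, and two consecutive gaps add up to less than $180^\circ$. So the sector from $a_{i-1}$ through $a_i$ to $a_{i+1}$ has angle $120^\circ+60^\circ s_i$ with $0<s_i<1$. These five angles add up to $720^\circ$, which gives
$$
s_1+\dots+s_5=2 .
$$
A point of $W_i$ makes an angle above $60^\circ$ with every $a_j$, $j\ne i$. It cannot lie in a gap between two such points, and so it lies in this sector.

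Choose a maximal subset of $W_i$ with no mutual pair, and let $\ell_i$ be its size. Put $F_i=(\ell_i-1)/(\ell_i+1)$. By Lemma 5.1 and the concavity of $s\mapsto6s/(4+s)$,
$$
\sum_{i=1}^5F_i\le5\cdot\frac{6\cdot\frac25}{4+\frac25}=\frac{30}{11}.\tag{10}
$$

Replacing $a_i$ by any $y\in W_i$ gives an independent set of size five. Our choice of the $a_i$ therefore implies $u(y)\le u(a_i)$. Every point of $W_i$ belongs to the chosen maximal subset or is mutual with one of its members. Hence $|W_i|\le\ell_iu(a_i)$, which is equivalent to
$$
|W_i|-u(a_i)\le F_i\bigl(|W_i|+u(a_i)\bigr).
$$
The right side is at most $F_iM$, by (8) and $W_i\subset\Gamma(a_i)$. Using (8) again,
$$
|\Gamma(a_i)|+|W_i|\le M-u(a_i)+|W_i|\le(1+F_i)M .
$$
With (9) and (10), this yields $2|X|\le(5+\frac{30}{11})M=2\beta M$. ∎

### 5.3 The triangular strategy

*Proof of Theorem 2.4.* The lower bound is part of Theorem 2.2. For the upper bound, define for $K\ge0$
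$$
S_K(X)=\sum_{x\in X}\bigl(K+1-r_X(x)\bigr)=K|X|-b(X),\qquad \Phi(K)=\sup_XS_K(X).
$$
Here $X$ ranges over planar configurations, including the empty one, so $\Phi(0)=0$.

Let $K\ge1$, and let $Y$ be the set of points of $X$ with rank at most $K$. By Fact 2,
$$
S_K(X)\le\sum_{x\in X}\bigl(K+1-r_X(x)\bigr)_+=\frac{K(K+1)}2L_{v^K}(X)\le S_K(Y).\tag{11}
$$
Therefore $\Phi(K)=\frac12K(K+1)H_2(v^K)$, and this supremum is attained.

Take a maximizer $X$ of $S_K$ with as few points as possible. Deleting $x$ changes $S_K$ by $\deg(x)-K$, so $\deg(x)\le K-1$ for all $x\in X$. There are two cases.

- If $X$ has no five independent points, then (3) and (11) give $S_K(X)\le2K(K+1)$.
- Otherwise, Proposition 5.2 gives $S_K(X)=S_{K-1}(X)+|X|\le\Phi(K-1)+\beta(K+1)$.

Hence
$$
\Phi(K)\le\max\bigl\{2K(K+1),\ \Phi(K-1)+\beta(K+1)\bigr\}.\tag{12}
$$

We deduce by induction that
$$
\Phi(K)\le\max\Bigl\{2K(K+1),\ \frac\beta2K(K+3)\Bigr\}.\tag{13}
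$$
This holds for $K=0$. Let $K\ge1$, and assume it for $K-1$.

If $\Phi(K-1)\le\frac\beta2(K-1)(K+2)$, then $\Phi(K-1)+\beta(K+1)\le\frac\beta2K(K+3)$.

If not, the induction hypothesis gives $\frac\beta2(K-1)(K+2)<\Phi(K-1)\le2(K-1)K$. Then $K\ge2$ and $\beta(K+2)<4K$, so $\Phi(K-1)+\beta(K+1)\le2K(K+1)$.

In both cases (12) gives (13). Dividing (13) by $K(K+1)/2$ proves the upper bound. Finally, $85(K+3)\le88(K+1)$ holds for all $K\ge56$. ∎

*Proof of Corollary 2.6.* Write $n=4K+t$ with $0\le t\le3$, so that $K\ge56$. By (13), every planar configuration of $n$ points satisfies
$$
\sum_{x\in X}r_X(x)=(K+1)n-S_K(X)\ \ge\ (K+1)(2K+t)=\sum_{j=1}^n\lceil j/4\rceil .
$$
Equality holds for $n$ points of smallest norm in a sufficiently long cross (4). ∎

## 6 Conclusions and future work

Among shift strategies that use only neighbour ranks and have a fixed range, the best overload threshold is $1/(1+p)$ on the line and $1/(1+3p)$ in the plane. In higher dimensions the constant $\alpha_d$ can always be lowered, but by a factor of at most $8d$. The following questions remain open.

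### 6.1 The smallest optimal range

We have not optimized the value $56$. Range one gives the constant $5$, and we do not know the smallest range with which $4$ can be attained.

### 6.2 Higher dimensions

In dimension three we have shown only that $6\le\gamma_3<12$, and it is natural to ask whether $\gamma_3=6$. The identity $\gamma_d=2d$ must fail for large $d$, by (2) and the exponential growth of $\alpha_d$. We do not know whether $\alpha_d/\gamma_d$ is unbounded.

### 6.3 Tolerating a small overloaded fraction

Proposition 2.1 locates the onset of overload. The extremal patterns are rare, so the overloaded fraction just above the threshold may be very small. The best weights may be different if a prescribed small fraction of overloaded servers is acceptable.

## References

[1] S. Bahadır and E. Ceyhan. On the number of weakly connected subdigraphs in random kNN digraphs. *Discrete & Computational Geometry*, 65(1):116–142, 2021.

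[2] M. Campos, M. Jenssen, M. Michelen, and J. Sahasrabudhe. A new lower bound for sphere packing. arXiv:2312.10026, 2023.

[3] D. Eppstein, M. S. Paterson, and F. F. Yao. On nearest-neighbor graphs. *Discrete & Computational Geometry*, 17:263–282, 1997.

[4] M. Jenssen, F. Joos, and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics*, 335:307–321, 2018.

[5] T. Leinster and S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. *Geometriae Dedicata*, 164:287–310, 2013.

[6] N. K. Panigrahy, T. Vasantam, P. Basu, D. Towsley, A. Swami, and K. K. Leung. On the analysis and evaluation of proximity-based load-balancing policies. *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, 7(2–4):1–27, 2022.

[7] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

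[8] R. J. Samworth. Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40(5):2733–2763, 2012.

[9] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5(4):595–620, 1977.

[10] B. R. Vinay Kumar and L. Leskelä. Spatial queues with nearest neighbour shifts. arXiv:2402.13192, 2024.

[11] P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452, 1941.
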